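# Limits of Polynomial-Time Separation for Mixing and Blending Inequalities with Equally Likely Scenarios

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Huang and Zeng introduced a large explicit family of valid inequalities for the mixing set of a chance-constrained program (CCP), and blending inequalities for several such sets. They asked for more powerful separation algorithms. We bound the power of such algorithms when the $n$ scenarios are equally likely and at most $p$ may be violated. A cut is measured by the lower bound it places on the continuous variables beyond the quantile bound. On this scale, the quantile-strengthened formulation is already within a factor $p$ of the convex hull.

We first give an $O(n\log n)$ algorithm that finds a member of the single-row family within a factor $p/2+1$ of the strongest valid inequality. Unless P = NP, no polynomial algorithm finds a member within a factor $p/2-p^{\varepsilon}$ of the strongest member, so the threshold is asymptotically $p/2$. Then, for the subfamily given by those authors' parameter rule, we show that the factor $p^{1-\varepsilon}$ is NP-hard with polynomially bounded data. Finally, we prove the same lower bound for two-row blending inequalities formed from that subfamily, even at points in both single-row convex hulls. The lower bounds hold at every fixed rational risk level. They concern algorithms that must output a member of the given family.

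**Keywords:** Mixed-integer programming, Chance constraints, Mixing set, Blending, Separation, Hardness of approximation

## 1 Introduction

A chance constraint requires a random system of inequalities to hold with a prescribed probability. With a random right-hand side and a risk level $\tau\in(0,1)$, the CCP is

$$\min\{\mathbf c^T\mathbf x:\ \mathbf y=\mathbf A\mathbf x,\ \mathbb P\{\mathbf y\ge \mathbf h(\omega)\}\ge 1-\tau,\ \mathbf x\in\mathbf X\}.$$

Throughout, $\mathbf h(\omega)$ has $n$ equally likely realizations $(h_{1i},\dots,h_{di})\ge0$, and $p=\lfloor\tau n\rfloor\ge2$. We write $[i,j]$ for the integers from $i$ to $j$. A binary variable $z_i$ marks scenario $i$ as one that may be violated, and we put $\bar z_i=1-z_i$ and $\bar z(S)=\sum_{i\in S}\bar z_i$. The mixed-integer formulation is built on

$$\mathcal Q=\Big\{(\mathbf y,z)\in\mathbb R^d_+\times\{0,1\}^n:\ \sum_{i=1}^n z_i\le p,\ \ y_r\ge h_{ri}\bar z_i\ \ \forall r,i\Big\}.$$

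Keeping only row $r$ gives a mixing set $\mathcal Q_r$, written $\mathcal K$ when the index is dropped. Let $\mathcal P=\{z\in[0,1]^n:\sum_i z_i\le p\}$, which is an integral polytope.

Each $y_r$ is at least the $(p+1)$-th largest entry of its row [12]. We subtract this quantile from $y_r$ and from the row, and replace negative entries by zero. Thus **every row has at most $p$ positive entries**. The LP relaxation always refers to this strengthened formulation.

### 1.1 Mixing set with cardinality constraint

Order the scenarios of $\mathcal K$ so that $h_1\ge\dots\ge h_n$; then $h_{p+1}=0$. Luedtke et al. [12] strengthened and extended the star inequalities of [2, 9]. Larger families followed in Küçükyavuz [11], Abdi and Fukasawa [1], and Zhao et al. [13].

For equal probabilities, a member of the family of [13, Theorem 2.1] is specified by

- an integer $q\in[0,p-1]$ and a nonempty set $T=\{t_1<\dots<t_a\}\subseteq[1,p-q]$;
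- integers $u_1\le\dots\le u_{q+1}=p+1$ with $u_j\ge p-q+j$ (these are the numbers $m+s_j$ of [13]);
- distinct indices $l_1,\dots,l_q\in[u_1+1,n]$, forming a set $L$, with $l_j\ge c_j:=\min\{u_j+1,u_{j+1}\}$.

With $t_{a+1}=u_1$, that theorem states that

$$y\ \ge\ f(z):=h_{u_1}+\sum_{j=1}^a(h_{t_j}-h_{t_{j+1}})\bar z_{t_j}-\sum_{j=1}^q\delta_j\bar z_{l_j}\tag{1}$$

is valid for $\mathcal K$, where $\delta_0=0$ and

$$\delta_j=\max\Big\{\delta_{j-1},\ h_{u_1}-h_{u_{j+1}}-\sum_{i<j:\ l_i\ge c_j}\delta_i\Big\}.\tag{2}$$

We call this family $\mathcal F$, and we call the first sum in (1) the *star part*.

The parameter rule of [13, Assumption 1] fixes $u_j=m+j$, where $m=p-q$. We denote the resulting subfamily by $\mathcal F_0$. It consists of the $(T,\Pi_L)$ inequalities of [11], which are facet-defining when $t_1=1$.

Exact separation is known for special choices of $L$, in time $O(p^4)$ in [1, 11] and $O(p^2)$ for a case with $|L|=1$ in [13]. Davarnia and Rahimian [4] recently gave further families and an exact algorithm for a subclass. We know of no published approximation guarantee or inapproximability bound for all of $\mathcal F$ or $\mathcal F_0$. Our reductions follow the tradition of hardness proofs for knapsack cuts [5, 8, 10], in which a violated cut encodes a solution of a hard problem. Here, however, the underlying polyhedron is tractable.

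### 1.2 Polyhedron of CCP

For $d=2$, the blending procedure of [13], under the same parameter rule, is as follows. Sort each row $r$ and take a member $y_r\ge f_r(z)$ of its family $\mathcal F_0$, with parameter $m_r$ and first coefficient $\delta_{r1}>0$. Require that

- both sets $L$ start with the same scenario $\theta$ and are otherwise disjoint;
- the first $m_1+1$ scenarios of row 1 and the first $m_2+1$ scenarios of row 2 have a union of size greater than $p$.

By [13, Corollary 4.1.1], the *blending inequality*

$$\frac{y_1-f_1(z)}{\delta_{11}}+\frac{y_2-f_2(z)}{\delta_{21}}\ \ge\ \bar z_\theta\tag{3}$$

is then valid for $\mathcal Q$.

We measure separation algorithms by scaling, in the spirit of Goemans [7]. Let $(\mathbf y,z)$ range over the LP relaxation. An algorithm has **ratio $\rho$** for a family if it returns a member violated by $(\mathbf y,z)$ whenever $(\rho\mathbf y,z)$ violates some member. Ratio 1 means exact separation. The next observation shows that ratio $p$ requires no work.

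**Proposition 1.1** *If $(\mathbf y,z)$ is in the LP relaxation, then $(p\mathbf y,z)\in\operatorname{conv}(\mathcal Q)$.*

**Proof** Write $z$ as a convex combination of binary points $z'\in\mathcal P$. Each becomes a point of $\mathcal Q$ with $y'_r=\sum_i h_{ri}\bar z'_i$. These values average to $\sum_i h_{ri}\bar z_i\le py_r$. □

### 1.3 Main contributions and outline

The first research direction proposed in [13] is to find separation algorithms that exploit much more of the family (1). We determine how much such algorithms can guarantee.

- In Section 2, we attain ratio $p/2+1$ for $\mathcal F$ and $\mathcal F_0$, and prove that ratio $p/2-p^\varepsilon$ is NP-hard for both. Unless P = NP, polynomial separation within these families can therefore asymptotically halve the trivial ratio, and can do no better.
- In Section 3, we show that ratio $p^{1-\varepsilon}$ for $\mathcal F_0$ is NP-hard even when the right-hand sides are integers no larger than $p$.
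- In Section 4, we prove the same bound for (3), even at points that satisfy every valid single-row inequality.

In each lower bound, the cut that is hard to find is facet-defining. Section 5 lists open questions.

## 2 Separation threshold for inequalities derived from mixing set

It helps to read (2) as a process. Given *demands* $\Delta_1,\dots,\Delta_G\ge0$, let $D_t=\Delta_1+\dots+\Delta_t$. A *schedule* has $G$ steps. At step $t$ it may *retire* one living item, and it then creates item $t$ with weight

$$\delta_t=\max\{\delta_{t-1},\ D_t-(\text{total weight of the living items})\},\qquad\delta_0=0.$$

The items living after step $G$ are the *survivors*. Two facts will be used repeatedly.

- **(S1)** We have $\delta_{t-1}\le\delta_t\le D_t$, and the items living after step $t$ weigh at least $D_t$.
- **(S2)** If $\Delta_t=0$, then $\delta_t=\delta_{t-1}$.

The first follows by induction. The second holds because a retirement removes weight at most $\delta_{t-1}$.

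A member of $\mathcal F_0$ gives a schedule for $\Delta_j=h_{m+j}-h_{m+j+1}$, $j\in[1,q]$. Item $j$ is created at position $m+j$, and it is retired at position $l_j$ if $l_j\le p$. Conversely, any distinct positions $l_j>m+j$ define a member.

The next lemma records tight points of the kind used in [11, Theorem 4].

**Lemma 2.1** *Consider a member of $\mathcal F_0$ with $h_{m+1}=h_1$. For each $j\in[1,q]$ it has a tight point $(y^j,z^j)\in\mathcal K$ with $z^j_{l_j}=0$ and $z^j=1$ on $[1,m+1]\cup\{l_{j+1},\dots,l_q\}$. Moreover $y^1=h_{m+2}$, and the member is facet-defining.*

**Proof** The star part vanishes. Suppose $\delta_j$ equals the second term of (2), as it does for $j=1$. Take $y^j=h_{m+j+1}$, and let $z^j$ be the indicator of $[1,m+j]\cup\{l_{j+1},\dots,l_q\}$.

Otherwise $\delta_j=\delta_{j-1}$. Keep $y^j=y^{j-1}$ and exchange the entries $l_{j-1}$ and $l_j$ of $z^{j-1}$. This is feasible because $y^{j-1}\ge h_{m+j}\ge h_{l_j}$.

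Now add the tight points $(h_1,\mathbf 1_L)$ and $(h_1,\mathbf 1_{L\cup\{i\}})$ for $i\notin L$. The vectors $\mathbf 1-z^j$ are triangular on $L$, so all $n+1$ points are affinely independent. □

**Separation Algorithm** Given $z\in\mathcal P$, let $X_t=\max_{i\le t}\bar z_i$. For $t\in[1,p+1]$, let $L_t$ consist of the $p-t+1$ indices in $[t+1,n]$ with smallest $\bar z_i$, breaking ties by index. Put $\kappa_t=1-\bar z(L_t)$. Since $L_{t+1}\subset L_t$, the sequence $\kappa_t$ is nondecreasing. Form two members of $\mathcal F_0$.

1. For $f'$, take $q=0$. Let $T$ contain 1 and every $t\in[2,p]$ with $\bar z_t>X_{t-1}$.
2. For $f''$, take the least $m\in[1,p]$ such that $\kappa_t>0$ for all $t\in[m+1,p]$. Let $T=\{1\}$, and let $l_j$ be the element of $L_{m+j}\setminus L_{m+j+1}$.

Return the one with the larger value at $z$. This takes $O(n\log n)$ arithmetic operations.

**Theorem 2.1** *For $z\in\mathcal P$, every linear inequality $y\ge f(z)$ valid for $\mathcal K$ satisfies*

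$$f(z)\le(p/2+1)\max\{f'(z),f''(z)\}.$$

*In particular, the algorithm has ratio $p/2+1$ for $\mathcal F$ and for $\mathcal F_0$.*

**Proof** Let $g_t=h_t-h_{t+1}$ for $t\in[1,p]$. Then $f'(z)=\sum_t g_tX_t$. For $f''$, (S1) gives

$$\sum_j\delta_j\bar z_{l_j}\le\sum_jD_j\bar z_{l_j}=\sum_{t>m}g_t\bar z(L_t),$$

so $f''(z)\ge g_1\bar z_1+\sum_{t>m}g_t\kappa_t$. Since $z\in\mathcal P$, we have

$$\bar z(S)\ge|S|-p\qquad\forall S\subseteq[1,n].\tag{4}$$

If $m\ge2$, then $\kappa_t\le0$ for $t\le m$. If $m=1$, applying (4) to $\{1\}\cup L_1$ gives $\kappa_1\le\bar z_1$. In both cases, $f''(z)\ge\sum_tg_t\max\{\kappa_t,0\}$.

Define $w_t=\min\{1,\max\{\kappa_t,pX_t/2\}\}$ for $t\in[1,p]$. Then

$$y^\circ:=\sum_{t=1}^p g_tw_t\le\frac p2f'(z)+f''(z).$$

It suffices to prove $(y^\circ,z)\in\operatorname{conv}(\mathcal K)$. We decompose by the level of $y$, as in the extended formulations of [11, 12].

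Set $w_0=0$ and $w_i=1$ for $i>p$. The sequence $w$ is nondecreasing and $w_i\ge\bar z_i$. Let $\lambda_t=w_{t+1}-w_t$ for $t\in[0,p]$. We seek points $z^t\in\mathcal P$, equal to 1 on $[1,t]$, with $z=\sum_t\lambda_tz^t$. They finish the proof, since $(h_{t+1},z^t)\in\operatorname{conv}(\mathcal K)$ by integrality of $\mathcal P$, and $\sum_t\lambda_th_{t+1}=y^\circ$.

Finding them is a flow problem. Scenario $i$ has supply $z_i-(1-w_i)\ge0$ and may send at most $\lambda_t$ to each level $t<i$. Level $t$ accepts at most $(p-t)\lambda_t$. By the max-flow min-cut theorem, all supply can be routed if, for every $S\subseteq[1,n]$,

$$\sum_{i\in S}(z_i-1+w_i)\le\sum_t\lambda_t\min\{|S\cap[t+1,n]|,\ p-t\}.$$

Put $e_t=\max\{|S\cup[1,t]|-p,0\}$. Since $1-w_i=\sum_{t\ge i}\lambda_t$, the condition is equivalent to $\bar z(S)\ge\sum_t\lambda_te_t$.

The sequence $e_t$ increases in unit steps, and only at indices outside $S$. Let $s_1<\dots<s_k$ be the indices of increase at which $w<1$. They are the first $k$ indices of increase. We must show

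$$\bar z(S)\ge e_0+\sum_{c=1}^k(1-w_{s_c}).\tag{5}$$

If $|S|\ge p$, apply (4) to $S\cup\{s_1,\dots,s_k\}$. So assume $|S|<p$, whence $e_0=0$. The case $k=0$ is trivial. If $k=1$, then $S$ has $p-s_1+1$ elements beyond $s_1$, and $\bar z(S)\ge1-\kappa_{s_1}\ge1-w_{s_1}$.

If $k\ge2$, the set $S\cup[1,s_1]\cup\{s_2,\dots,s_k\}$ has $p+k$ elements. By (4),

$$\bar z(S)\ge k-s_1X_{s_1}-\sum_{c=2}^kX_{s_c}.$$

Because $X_{s_1}\le X_{s_2}$ and $s_1+1\le p$, we have

$$s_1X_{s_1}+X_{s_2}\le\frac{s_1+1}{2}(X_{s_1}+X_{s_2})\le w_{s_1}+w_{s_2}.$$

Also $X_{s_c}\le w_{s_c}$ for $c\ge3$. This proves (5). □

Next we show that the constant $1/2$ cannot be lowered.

**Theorem 2.2** *Fix rational $\tau,\varepsilon\in(0,1)$. Given integral $h$ and a rational point $(y,z)$ of the LP relaxation, encoded in binary, it is NP-hard to distinguish between the following cases:*

1. *$(y,z)$ satisfies every member of $\mathcal F$;*
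2. *$((p/2-p^\varepsilon)y,z)$ violates a facet-defining member of $\mathcal F_0$ with $|L|\le p^\varepsilon$.*

*Hence, unless P = NP, no polynomial algorithm has ratio $p/2-p^\varepsilon$ for any family between $\mathcal F_0$ and $\mathcal F$.*

**Proof** We reduce from PARTITION [6]. Given positive integers $v_1,\dots,v_N$ with sum $V$, it asks whether some subset sums to $V/2$. Let $C=2V+1$, $G=2N+2$, and

$$\Delta=\big((2N+1)C,\ (2N+2)C,\ 2v_1,\ 2C,\ \dots,\ 2v_{N-1},\ 2C,\ 2v_N,\ C\big).$$

The total demand is $H=(6N+2)C+2V<3\Delta_1$. Only the first and last demands are odd. If a subset of the demands sums to $H/2$, reduction modulo $C$ yields a partition.

Choose $m_0$ polynomial in $N$ and large enough that $p=m_0+G+1$ and $n=\lceil p/\tau\rceil$ satisfy $2N+3\le p^\varepsilon$ and $n\ge p+2$. Note that $\lfloor\tau n\rfloor=p$. Set

$$h_i=H\ \ (i\le m_0),\qquad h_{m_0+t}=H-D_{t-1}\ \ (t\in[1,G]),\qquad h_i=0\ \ (i\ge p).$$

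Every $h_i$ other than $0$ and $H$ is odd. With $\eta=1/(9H)$, define

$$\bar z_i=\begin{cases}3\eta/(m_0+2)&i\le m_0+2\\ 0&i\in[m_0+3,p-1]\\ 2/3-\eta&i\in[p,p+2]\\ 1&i>p+2,\end{cases}\qquad\quad y=\frac{3\eta H}{m_0+2}=\frac1{3(m_0+2)}.$$

Then $\sum_iz_i=p$, and $(y,z)$ is in the LP relaxation.

*Suppose a partition exists.* Items 1 and 2 start two loads. In round $i$, which consists of steps $2i+1$ and $2i+2$, we add $2v_i$ to the load prescribed by the partition and $\Delta_{2i+2}$ to the lighter load. Before round $i$, the loads differ by $C$ up to an error of at most $2\sum_{j<i}v_j$. The round is carried out as follows.

- If $2v_i$ goes to the heavier load, retire the heavier item and then the lighter one.
- Otherwise, retire the lighter item. Since $C>2V$, the new item copies the heavier weight. Retire this copy at the next step.

For $i<N$, the formerly lighter load ends the round as the heavier one, and the stated difference is maintained. For $i=N$, the loads become equal. So in every round the weight rule produces the intended loads, and the two survivors each weigh $H/2$.

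Take $m=m_0$ and $T=\{1\}$. The retired items occupy positions $[m_0+3,p-1]$. Place the survivors at $p$ and $p+1$, and item $G+1$ at $p+2$. By (S2), this last item also weighs $H/2$. The member has $|L|=2N+3$, is facet-defining by Lemma 2.1, and satisfies

$$f(z)=H-\frac{3H}2\Big(\frac23-\eta\Big)=\frac16=\frac{p-2N-1}{2}\,y>\Big(\frac p2-p^\varepsilon\Big)y.$$

*Conversely, suppose $(y,z)$ violates a member of $\mathcal F$.* Its star part is at most $y$. Thus $\sum_j\delta_j\bar z_{l_j}<H':=h_{u_1}$. In particular $H'>0$, so $u_1\le p-1$ and $q\ge2$. The $\delta_j$ are nondecreasing integers in $[0,H']$.

Let $J=\{j:l_j\ge p\}$. By (2),

$$c_j\ge p\quad\Longrightarrow\quad j\in J\ \text{ and }\sum_{i\in J,\ i\le j}\delta_i\ge H'.\tag{6}$$

This applies to $q-1$ and $q$, since $u_{q-1}\ge p-1$ and $u_q\ge p$. Hence $s:=\sum_{j\in J\setminus\{q\}}\delta_j-H'\ge0$.

Let $i'$ be the largest index in $J\setminus\{q-1,q\}$, with $i'=0$ if there is none. Only three positions in $[p,n]$ have $\bar z_i<1$. Therefore

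$$\begin{aligned}0>\sum_j\delta_j\bar z_{l_j}-H'&\ge s+\delta_q-\Big(\frac13+\eta\Big)(\delta_q+\delta_{q-1}+\delta_{i'})\\&\ge s+\frac{2\delta_q-\delta_{q-1}-\delta_{i'}-1}3 .\end{aligned}$$

Integrality forces $s=0$ and $\delta_{i'}=\delta_{q-1}=\delta_q=:\delta$. As $H'>0$, we have $\delta>0$, so $i'\ge1$ and $q\ge3$.

First assume $H'<H$, so that $H'$ is odd. If $u_{q-2}\ge p$, then (6) with $j=q-2$ gives $s\ge\delta>0$, which is false. Hence $u_{q-2}<p$. For $j\le q-3$ the number $H'-h_{u_{j+1}}$ is then even, and so is $\delta_j$ by induction. The set $J\setminus\{q\}$ consists of $i'$, $q-1$ and indices at most $q-3$. Its weight is therefore even. But that weight equals $H'$, a contradiction.

So $H'=H$. Write $H-h_{u_{j+1}}=D_{t(j)}$, where $t(j)$ is nondecreasing. The first positive weight equals some $D_t$, so every positive weight is at least $\Delta_1>H/3$.

If $\delta_j>\delta_{j-1}$, then $\delta_j$ and some earlier weights sum to $D_{t(j)}\le H$. At most one of those earlier weights is positive. By induction, taking complements, every $\delta_j$ is the sum of a subset of $\Delta_1,\dots,\Delta_{t(j)}$.

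Finally, $J\setminus\{q\}$ weighs $H$ and has no room for a third positive weight. Thus $\delta=H/2$, and a partition exists. □

**Example 1** Let $v=(1,1)$, so that $\Delta=(25,30,2,10,2,5)$. With $m_0=1$, we get $p=8$ and $h=(74,74,49,19,17,7,5,0,0,0,\dots)$. The order $(l_1,\dots,l_7)=(4,6,5,8,7,9,10)$ gives the facet

$$y+25\bar z_4+30(\bar z_5+\bar z_6)+37(\bar z_7+\bar z_8+\bar z_9+\bar z_{10})\ge74.$$

The coefficient $37=H/2$ certifies the partition.

**Remark 1** For fixed $d$, $\operatorname{conv}(\mathcal Q)$ can be separated exactly in polynomial time by disjunctive programming [3], with one term for each of the at most $(p+1)^d$ levels of $\mathbf y$. See [11] for $d=1$. All lower bounds in this paper therefore arise from the requirement that the cut have the form (1) or (3).

## 3 Lower bound with small data

The reduction above uses exponentially large numbers. For $\mathcal F_0$, almost the same lower bound holds without them.

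**Theorem 3.1** *Fix rational $\tau,\varepsilon\in(0,1)$. Consider integral $h$ with $h_1\le p$, and points $(y,z)$ of the LP relaxation with denominators at most $p^2$. It is NP-hard to distinguish between the following cases:*

1. *$(y,z)$ satisfies every member of $\mathcal F_0$;*
2. *$(p^{1-\varepsilon}y,z)$ violates a facet-defining member of $\mathcal F_0$.*

We reduce from 3-PARTITION, which is strongly NP-complete [6]. Its input consists of positive integers $\beta>v_1\ge\dots\ge v_N$, where $N=3k$ and $\sum_iv_i=k\beta$. It asks for a partition into $k$ triples of sum $\beta$. We may assume $k\ge5$. Set

$$M=k^2+1,\qquad U=kM+1,\qquad E=U\beta,\qquad B=4ME.$$

These numbers are polynomial in $k$ and $\beta$, and

$$B-E\ge(M+1)(E+1).\tag{7}$$

Let $s_j=N+1+jk$ and $G=s_k=N+M$. For $t\in[N+1,G]$, define the *nominal weight* $\hat\delta_t=B-k+j$, where $s_j\le t<s_{j+1}$. The nonzero demands are

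$$\Delta_i=B-Uv_i\ \ (i\le N),\qquad \Delta_{s_0}=B-k,\qquad \Delta_{s_j}=\sum_{t=s_{j-1}+1}^{s_j}\hat\delta_t-(3B-E)\ \ (j\in[1,k]).$$

Each is at least $B-E$; for the last group, note that $k(B-k)-3B\ge B$. Summing gives

$$D_{s_j}=(k-j)(3B-E)+\sum_{t=N+1}^{s_j}\hat\delta_t.\tag{8}$$

In particular, $H:=D_G$ satisfies $M(B-k)\le H\le MB$. We call items $1,\dots,N$ the *pool*.

**Lemma 3.1** *(i) If a 3-partition exists, some schedule for $\Delta$ has $M$ survivors of total weight $H$, and $\delta_G=B$. (ii) If some schedule has at most $M$ survivors and $\delta_G\le B$, a 3-partition exists.*

**Proof** (i) Retire the $j$-th triple during steps $s_{j-1}+1,\dots,s_j$. The first $N+1$ demands are nondecreasing, so they equal the corresponding weights. By (S2) and (8), every later weight is nominal.

(ii) All weights are at most $B$. A first retirement within steps $1,\dots,N+1$ would create a weight of at least $2(B-E)>B$. So there is none, and $\delta_t=\Delta_t$ for $t\le N+1$. Later weights lie in $[B-k,B]$.

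The survivors weigh at least $H>MB-U$, while a pool item weighs at most $B-U$. Thus there are exactly $M$ survivors, none from the pool. They are the items $N+1,\dots,G$.

Let $\gamma_j$ be $(k-j)(3B-E)$ minus the weight of the pool items living after step $s_j$. It is a multiple of $U$, and $\gamma_0=\gamma_k=0$. Let $\Lambda_j=\sum_{N<t<s_j}(\hat\delta_t-\delta_t)$, so that $\Lambda_j\le(M-1)k$. By (S2) and (8),

$$\delta_{s_j}=\max\{\delta_{s_{j-1}},\ B-k+j+\Lambda_j+\gamma_j\}\qquad(j\ge1).\tag{9}$$

If $\gamma_j<0$, the second term is below $B-k$, and the weight does not change.

Suppose $j$ is the first index with $\gamma_j\ne0$. The weights $\delta_t$ with $N<t<s_j$ are nominal, so $\Lambda_j=0$. A positive $\gamma_j$ would give $\delta_{s_j}>B$. Hence $\gamma_j<0$.

Let $i>j$ be the first index with $\gamma_i\ge0$, which exists because $\gamma_k=0$. Every item in $[s_j,s_i-1]$ weighs $B-k+j-1$, at least one less than its nominal weight. Thus $\Lambda_i\ge k$, and (9) gives $\delta_{s_i}>B$, a contradiction.

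So every $\gamma_j$ is zero. The set $S$ of items retired in steps $s_{j-1}+1,\dots,s_j$ then weighs $3B-E$, which means

$$(|S|-3)B=U\Big(\sum_{i\in S}v_i-\beta\Big).$$

The right side has absolute value at most $kE<B$. Both sides vanish, and these sets form a 3-partition. □

We now embed $\Delta$ in a mixing set. A parameter $\sigma\in\{0,1\}$ lets the construction serve Section 4 as well.

Put $\sigma$ extra copies of $\Delta_1$ in front of $\Delta$, giving total demand $H_\sigma=H+\sigma\Delta_1$. Take integers $m_0\ge1$ and $b\ge2H$, and set $p=m_0+\sigma+G+b$ and $n=\lceil p/\tau\rceil$. We take $b$ large enough that $n>p+M$.

Let $h_i=H_\sigma$ for $i\le m_0+1$. For $i\in\Gamma:=[m_0+1,p-b]$, let the differences $h_i-h_{i+1}$ run through the extended demand sequence. All scenarios after $p-b$ have $h_i=0$. Let $Z$ be any $b+M$ of them, and let $O$ be the rest.

Put $\mu=H_\sigma/(B+1)$ and $\xi=\mu/b$. Then $M/2\le\mu\le M+1$ and $\xi\le1$. We consider vectors $z$ with

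$$\bar z_i\le\xi\ \ (i\le m_0),\qquad\bar z_i=0\ \ (i\in\Gamma),\qquad\bar z_i=\xi\ \ (i\in Z),\qquad\bar z_i=1\ \ (i\in O).\tag{10}$$

At such a vector, every star part is at most $\xi H_\sigma$.

**Lemma 3.2** *Let $z$ satisfy (10).*

*(i) If a 3-partition exists, some member of $\mathcal F_0$ has $m=m_0$, $l_j\in\Gamma\cup Z$ for $j>\sigma$, and $\sum_{j>\sigma}\delta_j\bar z_{l_j}\le H_\sigma-1$. If $\sigma=1$, it also has $l_1\in O$ and $\delta_1=\Delta_1$.*

*(ii) Suppose no 3-partition exists. Take any member of $\mathcal F_0$, and if $\sigma=1$ assume $\delta_1>0$ and $l_1\in O$. Then $\sum_{j>\sigma}\delta_j\bar z_{l_j}\ge h_{m+1}$.*

**Proof** When $\sigma=1$, $m=m_0$ and $l_1\in O$, item 1 weighs $\Delta_1$ and lives through position $p-b$. It cancels the extra demand, so items $2,\dots,G+1$ form a schedule for $\Delta$. When $\sigma=0$ and $m\le m_0$, the items created before $\Gamma$ weigh zero, so the items created in $\Gamma$ form a schedule for $\Delta$.

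(i) Use the schedule of Lemma 3.1(i). Place its survivors at the first $M$ positions of $Z$, and the last $b$ items at the remaining positions of $Z$ in increasing order. This respects $l_j>m+j$. By (S2), the last $b$ items each weigh $B$. The sum equals

$$\xi(H+bB)=H_\sigma-\mu+\mu H/b\le H_\sigma-1.$$

(ii) We may assume $h_{m+1}>0$. Let $\delta$ be the weight created at position $p-b$. It is at least the first positive demand that the member encounters, so $\delta\ge B-E$. The last $b$ items are placed in $Z\cup O$. By (7), they contribute at least

$$\mu\delta\ge\mu(B+1)-\mu(E+1)\ge H_\sigma-(B-E).\tag{11}$$

This settles the case $h_{m+1}<H_\sigma$, since then $h_{m+1}\le H_\sigma-\Delta_1$.

If $h_{m+1}=H_\sigma$, the first paragraph provides a schedule for $\Delta$. Here $\delta_1>0$ forces $m=m_0$ when $\sigma=1$. If the schedule has at most $M$ survivors, Lemma 3.1(ii) and integrality give $\delta\ge B+1$, so $\mu\delta\ge H_\sigma$.

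Otherwise, its survivors and the last $b$ items occupy more than $|Z|$ positions of $Z\cup O$. Each weighs at least $B-E$, and one lies in $O$. Together they contribute at least

$$\xi(b\delta+B-E)+(1-\xi)(B-E)=\mu\delta+B-E,$$

which is at least $H_\sigma$ by (11). □

**Proof of Theorem 3.1** Take $\sigma=0$, $m_0=b$, $\bar z_i=\xi$ for $i\le m_0$, and $y=\xi H$. Then $\sum_iz_i=p+M-\xi(2b+M)\le p$, so $(y,z)$ is in the LP relaxation.

We have $p=2b+G$ and $y=\mu H/b$. We can therefore choose $b$, polynomial in $k$ and $\beta$, so that $p^{1-\varepsilon}y<1$. Also $h_1\le p$, and all denominators divide $b(B+1)\le p^2$.

If no 3-partition exists, Lemma 3.2(ii) gives $f(z)\le\xi H=y$ for every member of $\mathcal F_0$. Otherwise, Lemma 3.2(i) gives a member with $f(z)\ge1$, which is facet-defining by Lemma 2.1. □

## 4 Intersection of two mixing sets

By Remark 1, all single-row inequalities can be enforced in polynomial time. One might hope that blending inequalities are easy to separate afterwards. The next theorem shows otherwise.

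**Theorem 4.1** *Fix rational $\tau,\varepsilon\in(0,1)$ and let $d=2$. Consider integers $h_{ri}\le p$, and points $(\mathbf y,z)$ with denominators at most $p^2$ such that $(y_r,z)\in\operatorname{conv}(\mathcal Q_r)$ for $r=1,2$. It is NP-hard to distinguish between the following cases:*

1. *$(\mathbf y,z)$ satisfies every blending inequality (3);*
2. *$(p^{1-\varepsilon}\mathbf y,z)$ violates a blending inequality (3) that is facet-defining for $\operatorname{conv}(\mathcal Q)$.*

**Proof** Let row 1 be the construction of Section 3 with $\sigma=1$ and $m_0=b+M+1$. By (7), $H_1\ge M(B-k)+B-E\ge M(B+1)$. Hence $\mu\ge M$.

Split $[1,m_0]$ into a set $R$ of size $b$ and a set $R'$ of size $M+1$. Row 2 and the vector $z$ are as follows.

| Scenarios | $R$ | $R'$ | $\Gamma$ | $Z$ | $O$ |
|---|---|---|---|---|---|
| $h_{2i}$ | $0$ | $M+1,M,\dots,1$ | $M+1$ | $M+1$ | $0$ |
| $\bar z_i$ | $M/b$ | $0$ | $0$ | $\xi$ | $1$ |

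This vector satisfies (10). Set $y_1=y_2=2\xi H_1$. Ties in either row may be ordered arbitrarily, because the proof of Lemma 3.2 uses $z$ only where $h_i<H_\sigma$ and allows any placement of $Z$.

*The point lies in both single-row hulls.* Let $N_r=\{i:h_{ri}>0\}$. Obtain $z^\circ$ from $z$ by raising the entries in $N_r$ to 1. Its coordinates sum to

$$(p-b)+(b+M)(1-\xi)\le p\ \ (r=1),\qquad (p+M-b)+(b-M)=p\ \ (r=2).$$

Thus $(0,z^\circ)\in\operatorname{conv}(\mathcal Q_r)$. Since $\bar z_i\le\xi$ on $N_r$, we can write $z=(1-\xi)z^\circ+\xi z'$ with $0\le z'\le z^\circ$. As $(H_1,z')\in\operatorname{conv}(\mathcal Q_r)$, we get $(\xi H_1,z)\in\operatorname{conv}(\mathcal Q_r)$. So $(y_r,z)$ is in that hull, and every member of $\mathcal F_0$ for row $r$ has

$$y_r-f_r(z)\ge\xi H_1\ge\xi\delta_{r1}.\tag{12}$$

*Suppose no 3-partition exists.* If $\theta\notin O$, then $\bar z_\theta\le\xi$, and (3) follows from (12). If $\theta\in O$, Lemma 3.2(ii) gives $f_1(z)\le\xi H_1-\delta_{11}$. The first term of (3) is then at least 1, and the second is nonnegative by (12). So every blending inequality holds.

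*Suppose a 3-partition exists.* For row 1, take the member from Lemma 3.2(i). Call its lifted set $L^1$, and let $\theta=l_1\in O$. Then $\delta_{11}=\Delta_1$ and $f_1(z)\ge1-\Delta_1$.

For row 2, take $m_2=|\Gamma\cup Z|=p-b-1$. Lift $\theta$ first, and then the elements of $R$ in the order of their positions. All these positions are at least $m_2+M+2$, so the order is admissible. The demands are $M+1$ ones followed by zeros, and no item retires during the first $M+1$ steps. By (S2), all weights equal 1. The member is

$$y_2\ge M+1-\bar z_\theta-\bar z(R),$$

and its right side is 0 at our vector $z$.

The two lifted sets share only $\theta$. The two prefixes together contain $R\cup R'\cup\Gamma\cup Z$, which has $p+M$ elements. So these members form a blending inequality. At $z$, it requires $y_1+\Delta_1y_2\ge1$, whereas our point has

$$y_1+\Delta_1y_2\le2\xi H_1(B+1)=2H_1^2/b.$$

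Since $p=2b+M+G+2$, a value of $b$ polynomial in $k$ and $\beta$ makes $2p^{1-\varepsilon}H_1^2/b<1$. Then $(p^{1-\varepsilon}\mathbf y,z)$ violates the inequality. The size bounds hold because $H_1\le b$ and all denominators divide $b(B+1)$.

*This inequality is facet-defining.* We list $n+2$ affinely independent tight points of $\mathcal Q$.

Start with the tight points of row 1 given by $(H_1,\mathbf 1_{L^1\cup R})$ and $(H_1,\mathbf 1_{L^1\cup R\cup\{i\}})$ for $i\notin L^1\cup R$. They are feasible because $|L^1|+b+1=p-M$. Add the $|L^1|$ points $(y^j,z^j)$ of Lemma 2.1 for row 1, and complete all these points with $y_2=M+1$.

They have $z=1$ on $R$, so the two terms of (3) equal $0$ and $\bar z_\theta$. These $n+1-b$ tight points are affinely independent by the argument of Lemma 2.1.

Next take the $b+1$ points $(y^j,z^j)$ of Lemma 2.1 for row 2, completed with $y_1=H_1$. They have $z=1$ on $\Gamma\cup Z\supseteq L^1\setminus\{\theta\}$, so the two terms of (3) equal $\bar z_\theta$ and $0$. The first has $y_2=M$, unlike all earlier points. Each subsequent one has a zero at an element of $R$ where all earlier points have a one. Hence all $n+2$ points are affinely independent. □

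**Remark 2** By Proposition 1.1, the exponent in Theorems 3.1 and 4.1 is best possible. The construction also shows that one blending inequality can improve on both single-row convex hulls by a factor $p^{1-\varepsilon}$.

## 5 Conclusion and future research

For equally likely scenarios, and assuming P ≠ NP, the best polynomial-time separation ratio for the family (1) is $(1/2+o(1))p$. A sorting algorithm attains it. Under the parameter rule of [13], ratio $p^{1-\varepsilon}$ remains NP-hard with small data, both for single-row inequalities and for two-row blending inequalities. These are worst-case results, and they do not conflict with the computational gains reported in [13]. Exact separation remains available through extended formulations.

Three questions are left open. The first is whether Theorems 3.1 and 4.1 hold without the parameter rule, as Theorem 2.2 does. The second is the exact order of the threshold for blending inequalities, between $p^{1-\varepsilon}$ and $p$. The third is what can be guaranteed for general probabilities, where our lower bounds still apply but the proof of Theorem 2.1 does not.
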